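\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\begin{document}
\title{Escape from and capture by saddle points in the two-step inertial Bregman alternating structure-adapted proximal gradient algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
The two-step inertial algorithm of Guo and Zhao keeps an extrapolated point only if it does not increase the objective. We ask whether this test can hold the iterates at a strict saddle point, and show that it can. For a problem with a convex constraint, an open set of starting points converges to a nondegenerate saddle at which strict complementarity holds. This happens for all small step sizes, for all bounded parameter sequences above a prescribed positive level, and for the adaptive parameter rule. Without the test, the plain and the inertial method both escape this saddle. For smooth problems we prove a result in the opposite direction. Under a generic spectral condition, the algorithm with the test escapes a nondegenerate saddle for almost every constant pair $(\alpha,\beta)$ with $\max\{\alpha,\beta\}+2\beta<1$. We also show that capture requires the test to change its answer with positive frequency, so that a simple waiting rule prevents it.

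\medskip
\noindent{\bf Key words}: Nonconvex and nonsmooth optimization; Extrapolation; Monotone methods; Strict saddle point; Switched systems.

\section{Introduction}

We are concerned with the two-block problem
\begin{equation}\label{P}
\min_{z=(x,y)\in\mathbb R^n\times\mathbb R^m} L(z)=f(x)+Q(x,y)+g(y),
\end{equation}
in which $f$ and $g$ are smooth and possibly nonconvex, and $Q$ may be nonsmooth or take the value $+\infty$.

Nikolova and Tan \cite{NT} introduced the alternating structure-adapted proximal gradient descent (ASAP) algorithm, which linearizes $f$ and $g$ and leaves $Q$ intact. With Bregman distances $D_{\phi_i}$ as proximal terms, one sweep is the map $T(x,y)=(x^+,y^+)$ given by
\begin{equation}\label{T}
\begin{cases}
x^+\in\arg\min_{x'}\{Q(x',y)+\langle\nabla f(x),x'\rangle+D_{\phi_1}(x',x)\},\\
y^+\in\arg\min_{y'}\{Q(x^+,y')+\langle\nabla g(y),y'\rangle+D_{\phi_2}(y',y)\}.
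\end{cases}
\end{equation}
Yang and Xu \cite{YX} added an extrapolation that is discarded if it increases $L$. Such a test had been used for one block by Li et al.\ \cite{LZLV}. Guo and Zhao \cite{GZ} then proposed the two-step inertial Bregman version (TiBASAP):
\begin{equation}\label{alg}
\begin{cases}
\tilde z_k=z_k+\alpha_k(z_k-z_{k-1})+\beta_k(z_{k-1}-z_{k-2}),\\
\hat z_k=\tilde z_k\ \text{ if }L(\tilde z_k)\le L(z_k),\qquad \hat z_k=z_k\ \text{ otherwise},\\
z_{k+1}=T(\hat z_k).
\end{cases}
\end{equation}
Under the Kurdyka--{\L}ojasiewicz (K{\L}) property, they proved that $\{z_k\}$ converges to a critical point.

A critical point may be a saddle. Stable manifold theorems rule out strict saddles, for almost all initial data, for gradient descent \cite{Lee}, alternating minimization \cite{LZT} and the heavy-ball method \cite{OW}. Davis and Drusvyatskiy \cite{DD} extended this to proximal methods at \emph{active strict saddles} of nonsmooth functions. Known failures include projected gradient descent at a saddle without strict complementarity \cite{NLR} and gradient descent with an exceptional step size \cite{SM}.

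These arguments concern a single map, or a sequence of maps fixed in advance \cite{MB2}. Mu\c{s}at and Boumal \cite{MB1} point out that they do not cover a map selected by the iterate. To treat a line search, they modify it so that the selection eventually stops changing. The test in \eqref{alg} need not stop changing. It acts as a feedback controller with one bit per iteration, and a rejection does not erase the second inertial term. This suggests a question that does not appear to have been considered: \emph{can the test stabilize a saddle that repels both the plain and the inertial method?}

In this paper we give an answer in three parts.
\begin{itemize}
\item[(i)] It can, even when $Q$ is convex and the saddle is a nondegenerate active strict saddle (Theorem \ref{trap}). The capture occurs for all small step sizes and all bounded sequences with $\alpha_k+\beta_k\ge\sigma$, where $\sigma>0$ is prescribed. Drawing these parameters at random therefore does not remove it.
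\item[(ii)] At a smooth nondegenerate saddle whose stable eigenvalues are simple, the unmodified algorithm escapes for almost every constant pair with $\max\{\alpha,\beta\}+2\beta<1$ (Theorem \ref{smooth}). The step size need not be small, and the test may change its answer infinitely often.
\item[(iii)] Capture requires switching with positive frequency. A waiting rule restores escape, also in the example of (i) (Theorem \ref{rare}).
\end{itemize}
The volume count behind (iii) is the one used for data-rate bounds in control \cite{TM}, and the waiting rule is in the spirit of \cite{MB1}. For (ii) we borrow from piecewise expanding maps \cite{Bu,Co} the idea of comparing expansion with the number of branches that meet at a point. The main work is to bound this number with only two parameters available, and to control the momentum that survives a rejection.

Section \ref{s2} contains definitions and the spectral properties of $T$. Section \ref{s3} states the algorithms and proves the two escape theorems. Section \ref{s4} constructs the example.

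\section{Preliminaries}\label{s2}

\subsection{Saddle points of the alternating map}

\begin{assumption}\label{A}
The gradients of $f$ and $g$ are Lipschitz with constants $L_{\nabla f}$ and $L_{\nabla g}$. Each $\phi_i$ is differentiable and $\theta_i$-strongly convex, with $\theta_1>L_{\nabla f}$ and $\theta_2>L_{\nabla g}$. The function $Q$ is proper, lower semicontinuous and convex in each block.
\end{assumption}

\begin{definition}
(i) A fixed point $z^*$ of $T$ is a \emph{hyperbolic saddle} if $T$ is $C^1$ near $z^*$, and $J=DT(z^*)$ is diagonalizable with eigenvalues in $[0,\infty)\setminus\{1\}$, at least one of which exceeds $1$.

(ii) An iteration \emph{escapes} $z^*$ if there is a neighborhood $\mathcal U$ of $z^*$ such that $\{z_0: z_k\in\mathcal U\text{ for all }k\ge0\}$ has Lebesgue measure zero.
\end{definition}

Part (ii) is the local property supplied by the stable manifold theorem in \cite{Lee,DD}.

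\begin{lemma}\label{spec}
Let Assumption \ref{A} hold, and let $f,g,Q,\phi_1,\phi_2$ be $C^2$ near a critical point $z^*$. Suppose that $H=\nabla^2L(z^*)$ is nonsingular and has a negative eigenvalue. Then $z^*$ is a hyperbolic saddle and all eigenvalues of $J$ are positive. Moreover, $v^\top Hv>0$ for every eigenvector $v$ of $J$ with eigenvalue below $1$.
\end{lemma}

\begin{proof}
At $z^*$ the matrices
\[
D_1=\nabla^2_{xx}Q+\nabla^2\phi_1,\quad D_2=\nabla^2_{yy}Q+\nabla^2\phi_2,\quad P_1=\nabla^2\phi_1-\nabla^2f,\quad P_2=\nabla^2\phi_2-\nabla^2g
\]
are positive definite, and the diagonal blocks of $H$ are $D_i-P_i$. The subproblems in \eqref{T} are strongly convex. By the implicit function theorem, $T$ is $C^1$ near its fixed point $z^*$, and
\[
J=J_2J_1,\qquad J_i=I-E_iD_i^{-1}E_i^\top H,
\]
where $E_i$ is the inclusion of the $i$th block. One checks that $J_2^{-1}=I+E_2P_2^{-1}E_2^\top H$. Thus $R=HJ_2^{-1}$ is symmetric, and
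\[
G=R-HJ_1=H\big(E_1D_1^{-1}E_1^\top+E_2P_2^{-1}E_2^\top\big)H
\]
is positive definite. Hence $I-J=R^{-1}G$ is similar to the nonsingular symmetric matrix $G^{1/2}R^{-1}G^{1/2}$.

For $0\le t\le1$ the symmetric matrix $H(I+tE_2P_2^{-1}E_2^\top H)$ is nonsingular, because $(1-t)P_2+tD_2$ is. So $R$ has the inertia of $H$, and $J$ has an eigenvalue above $1$.

If $J(x,y)=q(x,y)$ and $B=\nabla^2_{xy}Q(z^*)$, then $(P_1-qD_1)x=By$ and $(P_2-qD_2)y=qB^\top x$. Therefore
\[
q\,x^\top(P_1-qD_1)x=y^\top(P_2-qD_2)y.
\]
For $q\le0$ this forces $y=0$, and then $x=0$.

Finally, $H-J_i^\top HJ_i=HE_iD_i^{-1}(D_i+P_i)D_i^{-1}E_i^\top H$. So $J_i$ strictly decreases $v^\top Hv$ unless it fixes $v$. If $Jv=qv$ with $v\neq0$ and $0<q<1$, we obtain $(1-q^2)v^\top Hv>0$.
\end{proof}

\subsection{Elimination}

\begin{lemma}[Main theorem of elimination theory \cite{Mu}]\label{elim}
Let finitely many polynomials in $(p,\zeta)\in\mathbb C^{d}\times\mathbb C^{d'}$ be homogeneous in $\zeta$. The set of $p$ for which they have a common zero $\zeta\ne0$ is an algebraic subset of $\mathbb C^d$.
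\end{lemma}

\section{Algorithm and escape analysis}\label{s3}

\subsection{The algorithms}

We start from rest, $z_{-2}=z_{-1}=z_0$, so that $z_1=T(z_0)$. The parameters in \eqref{alg} are indexed one step later than in \cite{GZ}. We write $\omega_k=1$ if the $k$th test is passed and $\omega_k=0$ otherwise. A \emph{word} is a finite sequence of such decisions. The first two algorithms below are those of \cite{GZ}, where $\alpha_{\max}+\beta_{\max}<1$.

\medskip
\noindent{\bf Algorithm 1.} Run \eqref{alg} with prescribed $\alpha_k\in[0,\alpha_{\max}]$ and $\beta_k\in[0,\beta_{\max}]$.

\smallskip
\noindent{\bf Algorithm 2.} Choose $t>1$, $\alpha_1\in[0,\alpha_{\max}]$ and $\beta_1\in[0,\beta_{\max}]$. Run \eqref{alg}, and for $k\ge1$ set
\[
(\alpha_{k+1},\beta_{k+1})=
\begin{cases}
(\min\{t\alpha_k,\alpha_{\max}\},\ \min\{t\beta_k,\beta_{\max}\})&\text{if }\omega_k=1,\\
(\alpha_k/t,\ \beta_k/t)&\text{if }\omega_k=0.
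\end{cases}
\]

\noindent{\bf Algorithm 3 (waiting rule).} Choose integers $l_j\ge0$ with $l_j\to\infty$. Run Algorithm 1 or 2. After the $j$th failed test, set $\omega_k=0$ and $\hat z_k=z_k$ for the next $l_j$ iterations, without testing and without adaptive updates.

\begin{remark}
Every run of Algorithm 3 is a run of Algorithm 1 in which some parameters are zero. The convergence results of \cite{GZ} therefore apply to it.
\end{remark}

\subsection{Estimates near a hyperbolic saddle}\label{s32}

Let $z^*$ be a hyperbolic saddle. Choose affine coordinates in which $z^*=0$ and $J$ is diagonal. Write $z=(s,u)$, where $s$ collects the \emph{stable} coordinates (eigenvalue below $1$) and $u$ the \emph{unstable} ones. We use the maximum norm $|\cdot|$ and call $\xi_k=(z_k,z_{k-1},z_{k-2})$ the \emph{state}. Put $A=\max\{\alpha_{\max},\beta_{\max}\}$. We assume $A+\beta_{\max}<1$ and fix $\bar b>\beta_{\max}$ with $A+\bar b<1$.

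Given decisions and parameters, let $(a_k,b_k)=\omega_k(\alpha_k,\beta_k)$. A finite or infinite sequence is an \emph{$\varepsilon$-orbit} if
\begin{equation}\label{eps}
z_{k+1}=J\big(z_k+a_k(z_k-z_{k-1})+b_k(z_{k-1}-z_{k-2})\big)+r_k,\qquad |r_k|\le\varepsilon|\xi_k|.
\end{equation}
Since $T$ is $C^1$, every run in a sufficiently small open cube $\mathcal U$ around $0$ is an $\varepsilon$-orbit. So is the difference of two such runs with the same coefficients $a_k,b_k$.

\emph{Stable coordinates.} Let $\zeta_k$ be a coordinate with eigenvalue $q\in(0,1)$. Put $\Delta_k=\zeta_k-\zeta_{k-1}$ and $m_k=a_k\Delta_k+b_k\Delta_{k-1}$. If $r_k=0$, then
\[
(1-q)\zeta_{k+1}^2+q\Delta_{k+1}^2=q(1-q)\zeta_k^2+q^2m_k^2,\qquad m_k^2\le\alpha_{\max}\Delta_k^2+\beta_{\max}\Delta_{k-1}^2.
\]
So the squared norm $(1-q)\zeta_k^2+q\Delta_k^2+q\bar b\Delta_{k-1}^2$ is multiplied at each step by at most $\max\{q,\alpha_{\max}+\bar b,\beta_{\max}/\bar b\}<1$. For $q=0$ we use the norm $|\zeta_k|+\frac12|\zeta_{k-1}|+\frac14|\zeta_{k-2}|$, which is at least halved. Let $S_k=S(\xi_k)$ be the maximum of these norms over the stable coordinates, or zero if there are none.

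\emph{Reduction of order.} For a coordinate with eigenvalue $q>0$, set $\lambda_{-1}=\lambda_0=1$ and
\begin{equation}\label{lam}
c_k=a_k-b_k+\frac{b_k}{\lambda_{k-1}},\qquad \lambda_{k+1}=q\Big(1+a_k-\frac{c_k}{\lambda_k}\Big),\qquad v_k=\frac{\zeta_k}{\lambda_k}-\zeta_{k-1}.
\end{equation}
As long as the $\lambda_k$ are nonzero, substitution in this coordinate of \eqref{eps} gives
\begin{equation}\label{red}
\zeta_{k+1}=\lambda_{k+1}(\zeta_k+v_{k+1}),\qquad v_{k+1}=\frac{q(c_kv_k+b_kv_{k-1})+r_k}{\lambda_{k+1}}.
\end{equation}

\emph{Unstable coordinates.} If $q>1$, induction gives $a_k-b_k\le c_k\le a_k$ and $\lambda_{k+1}\ge q$. Collect the numbers $v_k$ of all unstable coordinates into a vector, again denoted by $v_k$. With $q_*$ the smallest eigenvalue above $1$, we get
\begin{equation}\label{vrec}
|v_{k+1}|\le\omega_k\big(A|v_k|+\beta_{\max}|v_{k-1}|\big)+|r_k|,\qquad |u_{k+1}|\ge q_*\big(|u_k|-|v_{k+1}|\big).
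\end{equation}
Put $V_k=|v_k|+\bar b|v_{k-1}|$. By \eqref{lam}, the unstable part of $\xi_k$ has norm at most $C(|u_k|+V_k)$. Altogether, there are constants $\rho<1$ and $C$, independent of the coefficients, such that
\begin{equation}\label{basic}
S_{k+1}\le\rho S_k+C|r_k|,\qquad V_{k+1}\le\rho V_k+|r_k|,\qquad |\xi_k|\le C(|u_k|+V_k+S_k).
\end{equation}

\begin{lemma}\label{cone}
There are constants $K,\Lambda>1$ and $C,\varepsilon_0>0$ with the following property. Let $0<\eta\le1$, consider an $\varepsilon$-orbit with $\varepsilon\le\varepsilon_0\eta$, and put $W_k=V_k+\eta S_k$.

{\rm(i)} If the orbit is infinite and bounded, then $|u_k|\le KW_k$ and $W_{k+1}\le W_k$ for all $k$.

{\rm(ii)} If it starts from rest with $s_0=0$, then $|u_k|\ge\Lambda^k|z_0|$ and $|\xi_k|\le C|u_k|$ for all $k$.
\end{lemma}

\begin{proof}
By \eqref{basic}, $W_{k+1}\le\rho W_k+C'\varepsilon_0(|u_k|+W_k)$, where $C'$ does not depend on $\eta$. Choose $K$ with $\Lambda=q_*(1-1/K)>1$, and then $\varepsilon_0$ with $\rho+C'\varepsilon_0(K+1)\le1$. We obtain
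\begin{equation}\label{max}
W_{k+1}\le\max\{W_k,|u_k|/K\}.
\end{equation}
If $|u_k|\ge KW_k$, then \eqref{vrec} and \eqref{max} give $|u_{k+1}|\ge\Lambda|u_k|\ge KW_{k+1}$. A bounded orbit therefore never satisfies $|u_k|>KW_k$, and (i) follows from \eqref{max}. In (ii) we have $V_0=S_0=0$. The same implication with $\eta=1$ gives $|u_k|\ge\Lambda^k|z_0|$ and $V_k+S_k\le|u_k|/K$. Now apply \eqref{basic}.
\end{proof}

\begin{theorem}\label{rare}
Let $z^*$ be a hyperbolic saddle, $\alpha_{\max}+\beta_{\max}<1$ and $\beta_{\max}<\frac12$. Let $(\alpha_k,\beta_k)\in[0,\alpha_{\max}]\times[0,\beta_{\max}]$ be a fixed function of $(\omega_0,\dots,\omega_{k-1})$. There are a neighborhood $\mathcal U$ of $z^*$ and $\nu>0$ such that, for almost every $z_0$, every sequence of decisions that keeps all iterates in $\mathcal U$ satisfies
\[
\liminf_{k\to\infty}\frac1k\#\{1\le j<k:\omega_j\ne\omega_{j-1}\}\ge\nu .
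\]
In particular, $z^*$ is escaped by ASAP $(\omega_k\equiv0)$, by the inertial method without a test $(\omega_k\equiv1)$, and by Algorithm 3.
\end{theorem}

\begin{proof}
The hypotheses give $A+\beta_{\max}<1$. Choose $\mathcal U$ so that Lemma \ref{cone} applies with $\eta=1$. Fix a word of length $k$, and consider the open set of $z_0$ for which this word gives $z_0,\dots,z_k\in\mathcal U$. By Lemma \ref{cone}(ii), applied to differences, it meets each line parallel to an unstable axis in a set of diameter at most $\Lambda^{-k}\operatorname{diam}\mathcal U$. Its volume is thus $O(\Lambda^{-k})$, uniformly in the word.

At most $2\sum_{j\le\nu k}\binom kj\le2(e/\nu)^{\nu k}$ words of length $k$ have at most $\nu k$ switches. Choose $\nu\in(0,1)$ with $(e/\nu)^\nu<\Lambda$ and apply the Borel--Cantelli lemma.

In Algorithm 3, the $j$th failure occurs no earlier than $l_1+\dots+l_{j-1}$, and each failure causes at most two switches. Its switching frequency is therefore zero.
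\end{proof}

\subsection{Escape analysis for smooth problems}

We now return to the unmodified test. In this subsection $(\alpha_k,\beta_k)\equiv(\alpha,\beta)$.

\begin{assumption}\label{B}
The hypotheses of Lemma \ref{spec} hold, and the eigenvalues $q_1<\dots<q_d$ of $J$ that lie below $1$ are simple.
\end{assumption}

Since $J$ is rational in the Hessians of the data, repeated eigenvalues occur only when a discriminant vanishes, that is, on a proper algebraic set of Hessians.

Write $H(z)$ for the Hessian form of $L$ in the coordinates of Section \ref{s32}. A state with zero unstable part is called \emph{stable}. Given a stable state $\xi_0$ and a word of length $N$, run \eqref{eps} with $r_k=0$. The word is \emph{admissible} for $\xi_0$ if $\xi_N\ne0$ and, for all $k<N$,
\[
H(\tilde z_k)\le H(z_k)\ \text{ if }\omega_k=1,\qquad H(\tilde z_k)\ge H(z_k)\ \text{ if }\omega_k=0 .
\]
Both answers are allowed at equality, since higher-order terms then decide the actual test.

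\begin{lemma}\label{ties}
Let Assumption \ref{B} hold. There are an integer $M$ and a null set $\mathcal E\subset\mathbb R^2$, meeting the line $\beta=0$ in a countable set, with the following property. If $(\alpha,\beta)\notin\mathcal E$, then for every $N$ each stable state has at most $(N+1)^M$ admissible words of length $N$.
\end{lemma}

\begin{proof}
Call $k$ a \emph{tie} if $\omega_k=1$ and $H(\tilde z_k)=H(z_k)$. We allow complex initial data and extend $H$ as a polynomial. Consider words with $\omega_0=0$, for which $z_{-2}$ is irrelevant, in two situations:
\begin{itemize}
\item[(I)] $z_{-1}=z_0\ne0$, and the rest of the word is arbitrary;
\item[(II)] $(z_0,z_{-1})\ne0$, and the word has no two consecutive zeros.
\end{itemize}
In Steps 1--3 we take $(\alpha,\beta)=(\tau,\tau^2)$ with a small fixed $\tau>0$. We show that the number of ties in (I) and (II) is then bounded, independently of the word and the data. Extend the word by ones. Constants in $O(\cdot)$ do not depend on $\tau$, $k$ or the word.

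\emph{Step 1: the dominant solutions.} Fix a coordinate with eigenvalue $q=q_i$. By \eqref{lam} and induction, $\lambda_k=q+O(\tau)$ for $k\ge1$. When $\omega_k=1$,
\begin{equation}\label{exp}
c_k=\tau+O(\tau^2),\qquad \lambda_{k+1}/q=1-\tau(1/q-1)+O(\tau^2).
\end{equation}
Put $U_k=\lambda_1\cdots\lambda_k$, with $U_0=1$. By \eqref{red}, the coordinate equals
\[
\zeta_k=U_k\Big(\zeta_0+v_0\sum_{l=1}^k\frac{p_l}{U_{l-1}}\Big),\qquad v_0=\zeta_0-\zeta_{-1},
\]
where
\begin{equation}\label{prec}
p_0=1,\qquad p_1=0,\qquad p_{k+1}=\omega_k\frac q{\lambda_{k+1}}\big(c_kp_k+\tau^2p_{k-1}\big).
\end{equation}
In situation (I), $\zeta_k=\zeta_0U_k$.

\emph{Step 2: the subdominant solutions in (II).} Let $\mu_k=p_k+\tau p_{k-1}$ for $k\ge1$. If $\omega_k=1$, then $p_{k+1}=(1+O(\tau))\tau\mu_k$. This gives $\frac12\tau\mu_k\le\mu_{k+1}\le3\tau\mu_k$ and $p_{k+1}\ge\mu_{k+1}/6$. If $\omega_k=0$, then $\omega_{k-1}=1$ and $\mu_{k+1}=\tau p_k$. Thus, for all $k\ge1$,
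\begin{equation}\label{mu}
\tfrac16\tau\mu_k\le\mu_{k+1}\le3\tau\mu_k,\qquad\text{and either }p_k=0\text{ or }\tfrac16\mu_k\le p_k\le\mu_k.
\end{equation}
Hence $Z_k=U_k\sum_{l>k}p_l/U_{l-1}$ is finite, and
\[
\zeta_k=(\zeta_0+v_0Z_0)U_k-v_0Z_k.
\]
Both coefficients vanish only if $\zeta_0=\zeta_{-1}=0$. When $\omega_k=1$, \eqref{mu} gives
\begin{equation}\label{Z}
Z_k=(1+O(\tau))\tau\mu_k,\qquad Z_{k+1}=O(\tau)Z_k.
\end{equation}

We indicate the coordinate by a superscript and order these positive sequences as
\[
U^d,\dots,U^1,\ Z^1,\dots,Z^d,
\]
omitting the $Z^i$ in situation (I). We claim that there are $c>0$ and $\theta>1$, independent of the word, such that whenever $X$ precedes $X'$,
\begin{equation}\label{dom}
X_l/X'_l\ge c\,\theta^{\,l-k}X_k/X'_k\qquad(k<l,\ \omega_k=\omega_l=1).
\end{equation}
If $X=U^i$, this follows from $\lambda_k^i=q_i+O(\tau)$, \eqref{mu} and \eqref{Z}.

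Now let $X=Z^i$ and $X'=Z^j$ with $i<j$. At a passed test we have $c_k^i\ge c_k^j>0$, because $\lambda^i_{k-1}\le\lambda^j_{k-1}$. By \eqref{exp}, we also have $q_i/\lambda^i_{k+1}\ge\theta^2q_j/\lambda^j_{k+1}$ for some $\theta=\theta(\tau)>1$. Let $R_k$ be the largest number such that $p^i_k\ge R_kp^j_k$ and $p^i_{k-1}\ge R_kp^j_{k-1}$. For either value of $\omega_k$, \eqref{prec} gives $p^i_{k+1}\ge\theta^2R_kp^j_{k+1}$. Hence $R_{k+1}\ge R_k$ and $R_{k+2}\ge\theta^2R_k$. The sequences $p^i$ and $p^j$ have the same zeros. By \eqref{mu}, $R_k$ is therefore within a constant factor of $\mu^i_k/\mu^j_k$. Together with \eqref{Z}, this proves \eqref{dom}.

\emph{Step 3: boundedly many ties.} We have $z_k=\sum_Xc_XX_k\mathbf e_X$, where $\mathbf e_X$ is the coordinate vector belonging to $X$, and the complex numbers $c_X$ are not all zero. If $\omega_k=1$, then
\[
\tilde z_k=J^{-1}z_{k+1}=\sum_Xc_X\tilde X_k\mathbf e_X,\qquad 0\le\tilde X_k\le(1-c'\tau)X_k,
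\]
for some $c'>0$, by \eqref{exp} and \eqref{Z}. Also $H(\mathbf e_X)>0$ by Lemma \ref{spec}. If one of the numbers $|c_X|X_k$ is at least $\Gamma\ge1$ times each of the others, then
\[
|H(\tilde z_k)-H(z_k)|\ge\big(c'\tau H(\mathbf e_X)-C/\Gamma\big)|c_X|^2X_k^2.
\]
Fix $\Gamma$ so large that this is positive. At a tie, two nonzero numbers $|c_X|X_k$ and $|c_{X'}|X'_k$ must then be within a factor $\Gamma$ of each other. By \eqref{dom}, for each pair this happens only in an interval of indices of bounded length. So the number of ties is at most some $M_1$.

\emph{Step 4: other parameters.} Fix a finite word of type (I) or (II) and $M_1+1$ of its passed indices. The tie equations at these indices are homogeneous in the initial data and polynomial in $(\alpha,\beta)$. By Lemma \ref{elim}, the parameters admitting a nonzero complex solution form an algebraic set. By Step 3 this set omits $(\tau,\tau^2)$, so its real points form a null set. Off the line $\beta=0$, let $\mathcal E$ be the union of these countably many sets.

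On the line $\beta=0$ we use only situation (I), for which Steps 1--3 also hold at $(\tau,0)$. Each algebraic set then meets the line in finitely many points, and we add these points to $\mathcal E$.

\emph{Step 5: counting.} Let $(\alpha,\beta)\notin\mathcal E$, and take an admissible word with first zero at index $i$. From $i$ until the first pair of consecutive zeros, we are in situation (II) after a shift of time. Such a pair erases the history, so from that pair on we are in situation (I). If $\beta=0$, we are in situation (I) from $i$ on. The initial data of any such segment containing a tie are nonzero, since $\xi_N\ne0$. So at most $2M_1$ ties follow $i$.

Given $\xi_0$, the word is determined by $i$ (put $i=N$ if there is no zero) and by the set of these ties. There are at most $(N+1)^{2M_1+1}$ possibilities.
\end{proof}

\begin{lemma}\label{nonlin}
Let Assumption \ref{B} hold, let $(\alpha,\beta)\notin\mathcal E$, and fix $N$. There is $\gamma>0$ with the following property. Let $\bar\xi$ be a stable state with $0<S(\bar\xi)\le\gamma$. Consider all runs of \eqref{alg} of length $N$ that start within distance $\gamma S(\bar\xi)$ of $\bar\xi$ and end with $S\ge2^{-N}S(\bar\xi)$. These runs produce at most $(N+1)^M$ words.
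\end{lemma}

\begin{proof}
Otherwise there are counterexamples $\bar\xi^j$ with $\gamma_j\to0$. After passing to a subsequence, the same $(N+1)^M+1$ words occur for every $j$, and $\bar\xi^j/S(\bar\xi^j)$ converges to a stable state $\xi^*$. For each word, divide the corresponding run by $S(\bar\xi^j)$ and the test inequalities by $S(\bar\xi^j)^2$. Since $T$ is $C^1$ and $L$ is $C^2$, the limit is the linear run from $\xi^*$. It satisfies the weak inequalities for $H$ and ends with $S\ge2^{-N}$. So all these words are admissible for $\xi^*$, contrary to Lemma \ref{ties}.
\end{proof}

\begin{theorem}\label{smooth}
Let Assumption \ref{B} hold. Algorithm 1 with constant parameters escapes $z^*$ for almost every pair $\alpha,\beta\ge0$ with
\begin{equation}\label{range}
\max\{\alpha,\beta\}+2\beta<1.
\end{equation}
For $\beta=0$, it escapes $z^*$ for all but countably many $\alpha\in[0,1)$.
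\end{theorem}

\begin{proof}
Let $(\alpha,\beta)\notin\mathcal E$ satisfy \eqref{range}. Apply Section \ref{s32} with $\alpha_{\max}=\alpha$, $\beta_{\max}=\beta$ and $A+2\bar b<1$. Choose $N$ with
\begin{equation}\label{N}
(N+1)^M+4\le\tfrac12\Lambda^N,
\end{equation}
and take $\gamma\le1$ from Lemma \ref{nonlin}. We shall then take $\eta$ small, next $\varepsilon/\eta$ small, and finally $\mathcal U$ small. The constants $C_1$ and $C_N$ below do not depend on these last three choices.

Fix a line parallel to an unstable axis. For a word $\omega$ of length $k$, let $I_\omega$ be the set of starting points on this line whose runs begin with $\omega$ and stay in $\mathcal U$ forever. Let $w(\omega)$ be the supremum of $W_k$ over these runs, with $\sup\emptyset=0$. By Lemma \ref{cone}(i), two such runs have $|u_k-u'_k|\le2Kw(\omega)$. Lemma \ref{cone}(ii) then gives
\begin{equation}\label{diam}
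\operatorname{diam}I_\omega\le2K\Lambda^{-k}w(\omega).
\end{equation}
We claim that
\begin{equation}\label{sum}
\sum_{\omega'}w(\omega')\le\big((N+1)^M+4\big)\,w(\omega),
\end{equation}
where $\omega'$ ranges over the extensions of $\omega$ by $N$ letters. Write $w=w(\omega)$. Since $W_j$ is nonincreasing, we may assume $w>0$. We estimate the two parts of $W=V+\eta S$ separately.

\emph{The part $V$.} For $j\ge k$ we have $W_j\le w$, and so $|r_j|\le C\varepsilon w/\eta$. Define
\[
\pi_{k-1}=w/\bar b,\qquad \pi_k=w,\qquad \pi_{j+1}=\omega_j(A\pi_j+\beta\pi_{j-1}).
\]
By \eqref{vrec}, $|v_j|\le\pi_j+C_N\varepsilon w/\eta$ for $k-1\le j\le k+N$. Summing over the two possible decisions gives
\[
\sum_{\omega_j\in\{0,1\}}(\pi_{j+1}+\bar b\pi_j)=(A+2\bar b)\pi_j+\beta\pi_{j-1}\le\pi_j+\bar b\pi_{j-1}.
\]
This is where \eqref{range} is needed. Iterating, and taking $\varepsilon/\eta$ small, we obtain
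\[
\sum_{\omega'}\sup_{I_{\omega'}}V_{k+N}\le2w+2^{N+1}C_N\varepsilon w/\eta\le3w .
\]

\emph{The part $\eta S$.} Let $\bar\xi$ be the stable part of the state at time $k$ of one run from $I_\omega$. Then $\eta S(\bar\xi)\le w$, and $S(\bar\xi)\le\gamma$ if $\mathcal U$ is small. The unstable part of that state is $O(w)$ by Lemma \ref{cone}(i). Any two states from $I_\omega$ at time $k$ differ by $O(w)$, by Lemma \ref{cone}(ii). So all of them lie within $C_1w$ of $\bar\xi$.

If $\gamma S(\bar\xi)<C_1w$, these states have norm $O(w/\gamma)$. Hence $S_{k+N}\le C_Nw/\gamma$, and for small $\eta$,
\[
\sum_{\omega'}\sup_{I_{\omega'}}\eta S_{k+N}\le2^NC_N\eta w/\gamma\le w.
\]
If $\gamma S(\bar\xi)\ge C_1w$, Lemma \ref{nonlin} applies. At most $(N+1)^M$ extensions have a run with $S_{k+N}\ge2^{-N}S(\bar\xi)$, and each contributes at most $w$. All the others together contribute at most $\eta S(\bar\xi)\le w$. This proves \eqref{sum}.

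By \eqref{N}--\eqref{sum}, the diameters of the sets $I_\omega$, over all words of length $jN$, add up to $O(2^{-j})$. The starting points whose runs stay in $\mathcal U$ thus form a null subset of each such line. The set of all these starting points is Borel, and Fubini's theorem completes the proof.
\end{proof}

\section{A constrained counterexample}\label{s4}

When $Q$ contains a constraint, the test also detects infeasibility. We now show that this can stabilize a saddle.

\subsection{The problem}

Let $\chi(t)=0$ for $t\le0$. For $t>0$, take either $\chi(t)=t^3$ or $\chi(t)=te^{-1/t}$. Both functions are convex and nondecreasing. The first is $C^2$ and semialgebraic, and the second is $C^\infty$. For $x=(s,u,r)\in\mathbb R^3$ and $y\in\mathbb R$, put
\[
\mathcal C=\{x:\|x\|_2\le1,\ r\ge\chi(s^2-u)\},\qquad \ell(s,u)=\frac{s^2}2-\frac{u^2}2+\frac{3us^2}{1+s^2+u^2},
\]
\begin{equation}\label{ex}
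L(x,y)=\ell(s,u)+r+\iota_{\mathcal C}(x)+|y|,
\end{equation}
where $\iota_{\mathcal C}$ is the indicator function of the compact convex set $\mathcal C$. Fix $\sigma\in(0,1)$, and let $\delta=\sigma/12$ and $\kappa=(1+\delta)/2$. For a step size $h>0$, we use
\begin{equation}\label{split}
f=\ell+r-\frac\kappa2u^2,\qquad Q=\iota_{\mathcal C}+\frac\kappa2u^2+|y|,\qquad g=0,\qquad \phi_i=\frac1{2h}\|\cdot\|_2^2 .
\end{equation}
The Hessian of $f$ is bounded, $Q$ is convex and block separable, and $L$ is coercive. Being semialgebraic or log-exp definable, $L$ is a K{\L} function \cite{ABRS}. For small $h$, Assumption \ref{A} and Assumptions 3.1 and 3.2 of \cite{GZ} therefore hold.

The origin is a critical point with strict complementarity: the constraint $r\ge\chi(s^2-u)$ has multiplier $1$, and $0$ is interior to the subdifferential of $|y|$. On the active manifold $\{r=\chi(s^2-u),\ y=0\}$ we have
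\[
L=\tfrac12s^2-\tfrac12u^2+O(|s|^3+|u|^3).
\]
So the origin is a nondegenerate active strict saddle in the sense of \cite{DD}.

For inputs near $0$, we have $y^+=0$ and $x^+$ is near $0$. The smooth part of the $x$-subproblem increases in $r$ there, so $x^+$ lies on the graph $r=\chi(s^2-u)$. The derivatives of $\chi(s^2-u)$ up to order two vanish at $0$. By the implicit function theorem, $T$ is $C^1$ near $0$ and
\[
DT(0)=\operatorname{diag}\Big(1-h,\ 1+\frac h{1+\kappa h},\ 0,\ 0\Big).
\]
The origin is thus a hyperbolic saddle, and Theorem \ref{rare} applies to it.

\subsection{Convergence to the saddle}

The iterates will stay on the flat face
\[
F=\{(s,u,0,0):u\ge s^2,\ s^2+u^2\le1\},
\]
close to its rim $u=s^2$. Plain steps drift away from the rim. Extrapolations follow chords and bring the iterate back toward the rim, and the test rejects those that would cross it.

Consider the nonempty open subset of $\operatorname{dom}L$ given by
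\[
\Omega_h=\{(s,u,r,y):0<s<h,\ s^2<u<(1+h^2)s^2,\ 0<r<h,\ |y|<h^2\}.
\]
For a run with $\alpha_k,\beta_k\ge0$, put $\sigma_k=\alpha_k+\beta_k$ and
\[
D_k=s_{k-1}-s_k,\quad E_k=u_k-s_k^2,\quad G_k=D_k^2-(E_k-E_{k-1}),\quad m_k=\alpha_kD_k+\beta_kD_{k-1}.
\]
Then $\tilde s_k=s_k-m_k$, and expanding the squares gives the exact identity
\begin{equation}\label{id}
\tilde u_k-\tilde s_k^2=E_k-N_k,\qquad N_k=\alpha_kG_k+\beta_kG_{k-1}+m_k^2+2\beta_kD_kD_{k-1}.
\end{equation}
We use the scaled quantities
\[
d_k=\frac{D_k}{hs_k},\qquad (e_k,\gamma_k,n_k)=\frac{(E_k,G_k,N_k)}{h^2s_k^2}.
\]
For $z_0\in\Omega_h$ we have $0<e_0<1$ and $d_0=d_{-1}=\gamma_0=\gamma_{-1}=0$.

\begin{lemma}\label{dyn}
Fix $K\ge1$ and $\Sigma>0$. The following holds for all sufficiently small $h$, with constants in $O(\cdot)$ depending only on $K$ and $\Sigma$. Let $z_0\in\Omega_h$, let $\sigma_j\le\Sigma$ for all $j$, and suppose that $e_0,\dots,e_k\le K$. Then $z_{k+1}\in F$, $0<s_{k+1}<s_k$, and
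\begin{equation}\label{rec}
\begin{aligned}
n_k&=\alpha_k\gamma_k+\beta_k\gamma_{k-1}+(\alpha_kd_k+\beta_kd_{k-1})^2+2\beta_kd_kd_{k-1}+O(\sigma_kh),\\
d_{k+1}&=1+\omega_k(\alpha_kd_k+\beta_kd_{k-1})+O(h),\\
e_{k+1}&=e_k-\omega_kn_k+\delta+O(h),\\
\gamma_{k+1}&=d_{k+1}^2+\omega_kn_k-\delta+O(h).
\end{aligned}
\end{equation}
Moreover, $0\le\omega_kn_k\le e_k$, $d_{k+1}\ge1$ and $\gamma_{k+1}\ge\frac12$. If $k\ge2$, then $n_k\ge\sigma_k/2$. If $k\ge3$, then $\omega_k=1$ exactly when $n_k\le e_k$.
\end{lemma}

\begin{proof}
We use induction on $k$. By the induction hypothesis, $D_j,G_j\ge0$ for $j\le k$, and so $N_k\ge m_k^2$. Since $r_j=y_j=0$ for $1\le j\le k$, for $k\ge1$ we have $\tilde r_k\le0$ and $|\tilde y_k|\le\Sigma h^2$. Such a point is feasible only if $\tilde r_k=0$ and, by \eqref{id}, $N_k\le E_k$. Also $N_0=0$. Thus in all cases
\[
\omega_kn_k\le e_k,\qquad \omega_km_k\le\sqrt K\,hs_k.
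\]
Writing $\hat E=\hat u_k-\hat s_k^2=E_k-\omega_kN_k$, we obtain
\[
0<\hat s_k=(1+O(h))s_k,\quad \hat s_k<h,\quad 0\le\hat E\le Kh^2s_k^2,\quad \hat r_k<h,\quad|\hat y_k|<h .
\]
In particular, $y_{k+1}=0$.

Replace $\mathcal C$ in the $x$-subproblem by the larger set $\{r\ge0\}$. For $|u|\le2s^2$ and small $s$, we have $\partial_s\ell=s+O(s^3)$ and $\partial_u\ell=-u+3s^2+O(s^4)$. The minimizer of the relaxed problem is therefore $(s^+,u^+,0)$, where
\[
s^+=\hat s_k\big(1-h+O(h^3)\big),\qquad u^+=\hat u_k+\frac h{1+\kappa h}\big(\hat E-2\hat s_k^2+O(\hat s_k^4)\big).
\]
Since $2\kappa-1=\delta$, it follows that
\[
u^+-(s^+)^2=\hat E+(\delta+O(h))h^2\hat s_k^2>0 .
\]
This minimizer lies in $\mathcal C$, so it equals $x_{k+1}$. Also $D_{k+1}\ge\hat s_k-s^+\ge hs^+$, that is, $d_{k+1}\ge1$.

As $s_{k+1}=(1+O(h))s_k$, scaling gives the last three lines of \eqref{rec}. It also gives
\[
d_{k+1}\le\sqrt K+2,\qquad \tfrac12\le\gamma_{k+1}\le(\sqrt K+2)^2+K,
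\]
so the constants do not grow during the induction. These bounds at the earlier indices, together with \eqref{id}, give the first line of \eqref{rec}. For $k\ge2$ we have $G_k,G_{k-1}\ge\frac12h^2s_k^2$, and hence $n_k\ge\sigma_k/2$.

Finally, let $k\ge3$ and $n_k\le e_k$. Then $\tilde z_k\in F$, where $L=\ell$. On the segment from $z_k$ to $\tilde z_k$ we have $\partial_s\ell\ge s_k/2$ and $\partial_u\ell=O(s_k^2)$. Furthermore, $m_k\ge\sigma_khs_k$ and $\tilde u_k-u_k=O(\sigma_khs_k^2)$. Thus
\[
L(\tilde z_k)-L(z_k)\le-\tfrac12\sigma_khs_k^2+O(\sigma_khs_k^4)\le0,
\]
and the test is passed.
\end{proof}

\begin{theorem}\label{trap}
Fix $\sigma\in(0,1)$, and apply \eqref{alg} to \eqref{ex}--\eqref{split} with one of the following choices.

{\rm(a)} Any nonnegative sequences with $\alpha_k+\beta_k\le\Sigma<\infty$ for all $k$, and $\alpha_k+\beta_k\ge\sigma$ for $k\ge k_0$.

{\rm(b)} The rule of Algorithm 2, with $\sigma_1>0$, with $\Sigma=\alpha_{\max}+\beta_{\max}<1$, and with each of $\alpha_{\max},\beta_{\max}$ either zero or at least $\sigma$.

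\noindent There is $h_0>0$, depending only on $(\sigma,\Sigma,k_0)$ in case {\rm(a)} and on $(\sigma,\Sigma,t,\sigma_1)$ in case {\rm(b)}, such that for all $h\in(0,h_0)$ and all $z_0\in\Omega_h$,
\[
\|z_k\|_2\le2s_0(1+h)^{-k}\qquad(k\ge1).
\]
Thus an open set of starting points converges to the strict saddle $0$, and the algorithm does not escape it.
\end{theorem}

\begin{proof}
In each case we choose constants $K>K_0$ that do not depend on $h$. We then take $h$ so small that Lemma \ref{dyn} applies, that the error in the first line of \eqref{rec} is at most $\sigma_k$, and that the other errors are at most $\delta/2$. As long as $e_0,\dots,e_i\le K$, the lemma and $\sigma=12\delta$ give
\begin{equation}\label{step}
\delta/2\le e_{i+1}\le e_i+2\delta,\qquad\text{and}\qquad e_{i+1}\le e_i-4\delta\ \text{ if }i\ge2,\ \omega_i=1,\ \sigma_i\ge\sigma .
\end{equation}
We claim that $e_k\le K$ for all $k$. Suppose not. Let $k$ be the first index with $e_k>K$, and let $j<k$ be the last index with $e_j\le K_0$.

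\emph{Case (a).} We may assume $k_0\ge3$. Take $K_0=4\Sigma^2+13\Sigma+k_0+1$ and $K=K_0+1$. By \eqref{step}, $j\ge k_0$. If tests $i-2$ and $i-1$ both fail, then \eqref{rec} gives $d_i,d_{i-1}\le2$ and $\gamma_i,\gamma_{i-1}\le4$. Hence $n_i\le4\Sigma^2+13\Sigma<K_0$.

Among any three consecutive indices strictly between $j$ and $k$, at least one test is therefore passed. By \eqref{step}, such a triple does not increase $e$. Counting step $j$ and at most two leftover steps, we get $e_k\le K_0+6\delta<K$, a contradiction.

\emph{Case (b).} Since $\Sigma<1$, induction in \eqref{rec} gives
\[
d_i\le d_*=\frac2{1-\Sigma},\qquad \gamma_i\le\gamma_*=\frac{4d_*^2+1}{1-\Sigma},\qquad n_i\le K_0\sigma_i,
\]
where $K_0=\gamma_*+3d_*^2+1$. A failure at $i\ge3$ requires $\delta/2\le e_i<K_0\sigma_i$. A passed test gives $\sigma_{i+1}\ge\min\{t\sigma_i,\sigma\}$. Consequently,
\[
\sigma_i\ge\underline\sigma=t^{-2}\min\{\sigma_1,\sigma,\delta/(2K_0)\}\qquad(1\le i\le k).
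\]
Choose an integer $i_0$ with $t^{i_0}\underline\sigma\ge\sigma$, and take $K=K_0+i_0+1$. By \eqref{step}, $j\ge3$. All tests strictly between $j$ and $k$ are passed, because $n_i\le K_0<e_i$ there. After $i_0$ of them we have $\sigma_i\ge\sigma$, and $e$ decreases from then on. So $e_k\le K_0+2\delta(i_0+1)<K$, again a contradiction.

Lemma \ref{dyn} therefore holds for all $k$. From $d_k\ge1$ we get $s_k\le s_0(1+h)^{-k}$. From $0<e_k\le K$ we get $0<u_k\le2s_k^2$ for small $h$. Since $r_k=y_k=0$ for $k\ge1$, the stated bound follows. Finally, every neighborhood of $0$ meets $\Omega_h$ in a nonempty open set, so the algorithm does not escape $0$.
\end{proof}

\begin{remark}
With $\sigma=0.3$, case (a) covers the constant pairs $(0.3,0)$ and $(0.3,0.2)$ used in \cite{GZ}. It also covers the schedule $\alpha_k=\beta_k=(k-1)/(k+2)$, $k\ge1$, since $\Sigma$ may exceed $1$. The block $y$ plays no part in the capture. Deleting it and taking $\beta_k=0$ gives the same conclusion for the one-block monotone method of \cite{LZLV}.
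\end{remark}

\begin{remark}
Take $(\alpha_k,\beta_k)\equiv(0.3,0.2)$, $\sigma=0.3$ and a small $h$. By Theorem \ref{rare}, the origin is escaped if every extrapolation is rejected, if every extrapolation is accepted, or if the waiting rule is used. The capture is therefore caused by the test itself.
\end{remark}

\section{Conclusion}

The test that makes TiBASAP monotone can make it converge to a nondegenerate strict saddle from an open set of starting points. This persists under changes of the step size and of the extrapolation parameters. At smooth nondegenerate saddles with simple stable spectrum, the same test allows escape for almost all constant parameters in the range \eqref{range}. A waiting rule gives escape from every hyperbolic saddle when $\alpha_{\max}+\beta_{\max}<1$ and $\beta_{\max}<\frac12$.

The escape theorems are local: they concern runs started from rest near the saddle. We have not decided whether a smooth problem can capture the iterates for exceptional parameters, outside \eqref{range}, or under the adaptive rule. Nor do we claim that the example persists under perturbations of $L$, which can move the saddle off the rim.

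\end{document}
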